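# Multi-Level Fine-Tuning with Random Sample Numbers: An Exact Error Law and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that approximate solution maps are often pre-trained on cheap coarse-grid data and then fine-tuned on finer grids. Li, Fan, and Ying formulated this as Multi-Level Fine-Tuning (MLFT), and studied heuristically how errors pass between levels and how a data budget should be divided. We settle both questions in the worst case over their Neural Tangent Kernel setting. When the numbers of samples are suitably randomized, the mean square error of MLFT is at most an explicit convex combination of the squared discretization errors. This holds for every bounded operator-valued kernel, every input distribution, and any number of levels, and the constant is sharp. With the best allocation, the root mean square error is within a factor 2 of the minimax error over all algorithms of the same expected cost. In particular, MLFT has the complexity of Multi-Level Monte Carlo. With fixed sample numbers, $L$ levels can instead lose the $L$-th power of a logarithm, and this power is sharp. We also treat arbitrary targets and a finite-width network outside the kernel regime.

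## 1. Introduction

### 1.1. Background

#### 1.1.1. Learning solution maps from solvers of different accuracy

A common task in scientific machine learning is to approximate the map $f$ from the parameter of a partial differential equation to its solution. For example, $f$ may send the potential of a Schrödinger operator to its ground state. Training data come from numerical solvers $f_1,\dots,f_L$ on increasingly fine grids, with costs $t_1<\dots<t_L$ per sample. Producing these data can be much more expensive than training.

The MLFT algorithm of Li, Fan, and Ying [1] starts from a network $f_0$ and visits the levels in order. At level $l$ it draws $M_l$ fresh inputs and trains until the network fits $f_l$ on them. Only the network is passed to the next level. In the experiments of [1], this is markedly more accurate than spending the same budget on one grid.

#### 1.1.2. How errors pass between levels

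To divide the budget, one must know how the final error depends on $M_1,\dots,M_L$. From a first-order expansion and empirical correlations, [1] proposes the estimator
$$
\hat g_l=\frac{\mathsf a_l}{\sqrt{M_l}}\,(\mathsf b_l+\hat g_{l-1}), \tag{1.1}
$$
where $\mathsf b_l$ measures the difference between adjacent solvers. Its form suggests that each level contracts the error left by the previous ones.

A rigorous analysis meets the following obstacle. In the Neural Tangent Kernel (NTK) regime, fine-tuning is an orthogonal projection in a Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$. Pre-training makes the error small in mean square, but need not make it small in $\mathcal H$. Fine-tuning is stable in $\mathcal H$, but need not be stable in mean square. A few fine samples could therefore undo the benefit of many coarse ones.

#### 1.1.3. An exact error law

We remove the obstacle by randomizing the sample numbers. The training procedure is unchanged. Choose integers $n_1\ge\dots\ge n_L\ge n_{L+1}=1$, each a multiple of the next. Draw $M_l$ uniformly from $\{0,n_{l+1},2n_{l+1},\dots,n_l-n_{l+1}\}$. If the kernel is bounded by $R^2$, we prove that the returned network satisfies
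$$
\mathrm E\|f-\hat f_L\|_{L^2}^2\le R^2\left[\frac{\|f-f_0\|_{\mathcal H}^2}{n_1}+\sum_{l=1}^L\Big(\frac1{n_{l+1}}-\frac1{n_l}\Big)\|f-f_l\|_{\mathcal H}^2\right]. \tag{1.2}
$$
Equality holds for the constant kernel, so (1.2) is the exact worst case. Optimizing it under the budget gives, up to an absolute constant, the best guarantee available to any algorithm.

### 1.2. Related work

Multi-Level Monte Carlo (MLMC) [2, 3] estimates the terms of a telescoping sum separately. The same principle underlies the ML2MC algorithm of Lye, Mishra, and Molinaro [4], multilevel least squares [5], multilevel kernel interpolation [6], and multilevel gradient estimation [7]. These methods use adjacent levels at common inputs. Under smoothness assumptions, [5, 6] obtain rates faster than the distribution-free rates considered here. If the inputs of MLFT were nested, it would also reduce to telescoping. In comparison, we treat independent inputs as in [1], so the differences $f_l-f_{l-1}$ are never observed.

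One pre-training step followed by one fine-tuning step has been analyzed for linear teachers [8], minimum-norm linear regression [9], and ridge regression [10]. The RKHS interpolator is named as a direction for further work in [9]. In contrast, our bounds make no assumption on the distribution or the spectrum, and are uniform in the number of steps. Uniformity matters because $L$ grows logarithmically with the required accuracy, so a constant loss per level becomes a polynomial loss overall.

Sequential interpolation is a block Kaczmarz method [11]. For a fixed target and $k$ identically distributed steps, the last iterate is now known to have squared error $O(1/k)$; see Schliserman and Koren [12] and the work cited there. With the triangle inequality, this gives a multilevel bound for one-pass stochastic gradient descent, which can exceed (1.2) by a factor of order $L$. The steps of MLFT are not identically distributed, and Theorem 3.6 shows that the corresponding rate then fails.

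For $L=1$, our argument is the familiar random-stopping conversion of a cumulative bound into a risk bound [13]. Random levels in MLMC appear in Rhee and Glynn [14], and allocation problems similar to ours are solved in [14, 15]. The new ingredient is a potential that compares sequential training with pooled training and passes through each level without loss.

### 1.3. Contribution

1. We prove the sharp error law (1.2) and a version for targets outside $\mathcal H$ (Sections 3.1 and 3.2).
2. We solve the budget distribution problem, prove minimax optimality, and obtain the MLMC complexity with matching lower bounds (Section 3.3).
3. We determine the worst-case power of the logarithm lost with fixed sample numbers (Section 3.4).
4. We verify the hypotheses for a Schrödinger problem, and extend the argument to a finite-width network (Section 4).

Proofs are collected in the supplement after the references.

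## 2. Algorithm

We describe the data in Section 2.1, the training step in Section 2.2, and the choice of sample numbers in Section 2.3.

### 2.1. Levels and data

Inputs are drawn from a distribution $\mathcal D$ on a measurable space $\mathcal V$. Outputs lie in a separable Hilbert space $\mathcal U$, possibly of infinite dimension. All maps are assumed measurable, and $\|h\|_{\mathcal D}^2=\mathrm E_{v\sim\mathcal D}\|h(v)\|^2$.

The solvers are maps $f_l:\mathcal V\to\mathcal U$, with restriction and interpolation between grids included. Their costs satisfy $0=t_0<t_1<\dots<t_L$, and we put $\tau_l=t_l-t_{l-1}$. The initial network is $\hat f_0=f_0$. The reference map $f$ may be the exact solution map or the finest solver. We measure the error by
$$
g=\big(\mathrm E\|f-\hat f_L\|_{\mathcal D}^2\big)^{1/2},
$$
where the expectation covers both the samples and their numbers.

### 2.2. Fine-tuning in the kernel regime

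Let $\mathcal H$ be a separable RKHS of maps $\mathcal V\to\mathcal U$ whose kernel satisfies $\|\Theta(v,v)\|_{\mathrm{op}}\le R^2$. Equivalently, $\|h(v)\|\le R\|h\|_{\mathcal H}$. We work under either of the following assumptions.

- **(A)** $f-f_l\in\mathcal H$ for $0\le l\le L$.
- **(B)** $\dim\mathcal U<\infty$ and $\Theta$ is strictly positive definite. The maps $f,f_l$ are arbitrary.

For a finite list $S$ of inputs, let $P_Sh$ be the element of $\mathcal H$ of least norm that agrees with $h$ on $S$, with $P_\emptyset h=0$. Either assumption guarantees that it exists for all maps used below. It is linear in $h$ and orthogonal to every element of $\mathcal H$ that vanishes on $S$.

In the NTK regime, gradient descent run to convergence gives the update [16, 1]
$$
\hat f_l=\hat f_{l-1}+P_{S_l}(f_l-\hat f_{l-1}), \tag{2.1}
$$
where $S_l$ consists of $M_l$ fresh independent draws from $\mathcal D$. We take (2.1) as the definition of MLFT until Section 4.2.

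### 2.3. Random sample numbers

Let $Z_l=M_l+\dots+M_L$, let $Z_{L+1}=0$, and write $\pi_l(k)=\Pr(Z_l=k)$. We call the sample numbers **admissible** if they are independent of each other and of the inputs, and each $\pi_l$ is nonincreasing on $\{0,1,2,\dots\}$. Define
$$
n_l=\frac1{\pi_l(0)},\qquad w_0=\frac1{n_1},\qquad w_l=\frac1{n_{l+1}}-\frac1{n_l}=\pi_{l+1}(0)\Pr(M_l>0). \tag{2.2}
$$
The weights $w_0,\dots,w_L$ are nonnegative and sum to one. We use two admissible rules with prescribed $n_l$.

**Digit rule.** This is the rule of Section 1.1.3, with independent draws. The numbers $M_l/n_{l+1}$ are the digits of a mixed-radix expansion, so $Z_l$ is uniform on $\{0,\dots,n_l-1\}$.

**Geometric rule.** Let $n_1\ge\dots\ge n_L\ge n_{L+1}=1$ be real. Set $M_l=0$ with probability $n_{l+1}/n_l$. Otherwise, draw $M_l$ from the geometric law on $\{1,2,\dots\}$ with mean $n_l$. With $G_n(z)=1/(n-(n-1)z)$, the generating function of $M_l$ is $G_{n_l}/G_{n_{l+1}}$. Hence $Z_l$ is geometric on $\{0,1,\dots\}$ with mean $n_l-1$.

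The cost of the data is $\sum_lM_lt_l=\sum_l\tau_lZ_l$. Put
$$
\mathcal T(n)=\sum_{l=1}^L\tau_l(n_l-1).
$$
The digit rule never costs more than $\mathcal T(n)$, and the geometric rule costs $\mathcal T(n)$ in expectation.

For example, the Schrödinger experiment of [1] has $t_2=64t_1$ and budget $32t_2$. The digit rule with $n=(1024,16)$ always respects this budget.

## 3. Analysis

We first state the error law and its extension to arbitrary targets. We then optimize the budget, and finally consider fixed sample numbers.

### 3.1. Error law

The starting point is a deterministic comparison. It bounds the update that a second data set $S'$ would require after training on $S$, using the effect of pooling $S'$ with $S$.

**Lemma 3.1.** *Let $u'=u-P_Su+P_Sh$. For every finite list $S'$,*
$$
\|P_{S'}u'\|_{\mathcal H}^2\le\|P_{S\cup S'}u-P_Su\|_{\mathcal H}^2+\|P_Sh\|_{\mathcal H}^2.
$$

In MLFT, $u$ and $u'$ are the errors before and after level $l$, and $h=f-f_l$. Admissibility allows these inequalities to be chained.

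**Theorem 3.2.** *Assume (A). For all admissible sample numbers,*
$$
g^2\le R^2\sum_{l=0}^Lw_l\,\|f-f_l\|_{\mathcal H}^2 .
$$
*Equality holds for the kernel $\Theta\equiv R^2I$.*

There is no dependence on the input dimension or the grid resolution beyond the displayed quantities.

The theorem makes precise how fine-tuning corrects earlier levels. The discretization error of level $l$ has weight at most $1/n_{l+1}$, so all later samples help to remove it. If $f_1=\dots=f_L=f$, the bound is $R^2\|f-f_0\|_{\mathcal H}^2/n_1$, the same as for pooled training. Discarding the earlier data then costs nothing in the worst case.

### 3.2. *A priori* error estimator

Membership in $\mathcal H$ can be dropped. Let $V_k$ consist of $k$ independent inputs, and define
$$
c_k(h)^2=\mathrm E\|P_{V_k}h\|_{\mathcal H}^2 .
$$
Under (B), this is the mean of $\boldsymbol h^{\mathsf T}\mathbf G^{-1}\boldsymbol h$, where $\boldsymbol h$ lists the values of $h$ at the distinct inputs and $\mathbf G$ is their Gram matrix. This quadratic form is the complexity measure computed in [1].

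We also consider ridge fine-tuning. Here $\hat f_l-\hat f_{l-1}$ minimizes the sum of squared residuals on $S_l$ plus $\lambda\|\hat f_l-\hat f_{l-1}\|_{\mathcal H}^2$. Let $e_k(h)$ be the mean square error of ordinary kernel ridge regression with the same $\lambda$, trained on $k$ samples of $h$.

**Theorem 3.3.** *Use the digit rule and put $n_0=n_1$.*

*(i) Under (A) or (B), MLFT satisfies*
$$
g^2\le R^2\sum_{l=0}^Lw_l\,c_{n_l}(f-f_l)^2 .
$$

*(ii) For arbitrary targets, with neither (A) nor (B), ridge fine-tuning with $\lambda>0$ satisfies*
$$
g^2\le\Big(1+\frac{R^2}{\lambda}\Big)\sum_{l=0}^Lw_l\sum_{k=0}^{n_l-1}e_k(f-f_l).
$$

If $n_l\le qn_{l+1}$ for all $l$, then $w_l\le q/n_l$. Part (ii) therefore bounds the error of the whole chain by a sum of averaged single-level learning curves, with a constant independent of $L$.

### 3.3. Budget distribution

Suppose that $\|f-f_l\|_{\mathcal H}\le b_l$, where $b_0\ge\dots\ge b_L\ge0$ and $b_0>b_L$. With $a_l=b_{l-1}^2-b_l^2$, summation by parts gives
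$$
\mathcal E(n):=\sum_{l=0}^Lw_lb_l^2=b_L^2+\sum_{l=1}^L\frac{a_l}{n_l}.
$$
For a budget $T>0$, define
$$
\mathcal E^*(T)=\min\{\mathcal E(n):\ n_1\ge\dots\ge n_L\ge1,\ \mathcal T(n)\le T\}. \tag{3.1}
$$

We compare MLFT with all randomized algorithms that access the solvers by evaluation. Such an algorithm may know the kernel and $\mathcal D$, choose inputs and levels adaptively, evaluate several solvers at one input, and return any map.

**Theorem 3.4.**

*(i) Let $-s_l$ be the slope on $[t_{l-1},t_l]$ of the greatest convex minorant of the points $(t_l,b_l^2)$, $0\le l\le L$. A minimizer of (3.1) is*
$$
n_l^*=\max\{1,\mu\sqrt{s_l}\},
$$
*where $\mu$ is chosen so that $\mathcal T(n^*)=T$.*

*(ii) MLFT with the geometric rule at $n^*$ has expected cost $T$ and $g^2\le R^2\mathcal E^*(T)$. With each $n_l^*$ rounded down to a power of two, the digit rule always costs at most $T$ and has $g^2\le2R^2\mathcal E^*(T)$.*

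*(iii) There are a kernel bounded by $R^2$ and a distribution, both independent of $L$, $b$, $t$, and $T$, with the following property. Every algorithm of expected cost at most $T$ has mean square error at least $R^2\mathcal E^*(T)/4$ on some targets with $f_0=0$ and $\|f-f_l\|_{\mathcal H}\le b_l$.*

Part (i) gives no samples to a level whose point lies above the convex minorant.

Part (iii) also rules out (1.1) as a bound on $g$ with coefficients depending only on $R$ and the norms of the targets. For identical solvers and $\mathsf b_l=0$ when $l\ge2$, that formula is proportional to $(M_1\cdots M_L)^{-1/2}$. The one-level case of (iii) gives a lower bound of order $(1+M_1+\dots+M_L)^{-1/2}$.

Geometric hierarchies give the three regimes of the MLMC complexity theorem [3].

**Corollary 3.5.** *Let $R=1$, $\beta,\gamma>0$, and $\alpha\ge\beta/2$. Consider an infinite hierarchy with $t_l=2^{\gamma l}$ for $l\ge1$, and*
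$$
\|f-f_l\|_{\mathcal D}\le2^{-\alpha l},\qquad\|f-f_l\|_{\mathcal H}^2\le2^{-\beta l}\qquad(l\ge0).
$$
*For all sufficiently small $\varepsilon$, MLFT with the digit rule attains $g\le\varepsilon$ at cost at most*
$$
C_{\alpha,\beta,\gamma}\begin{cases}\varepsilon^{-2},&\beta>\gamma,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&\beta=\gamma,\\ \varepsilon^{-2-(\gamma-\beta)/\alpha},&\beta<\gamma.\end{cases}
$$
*In each case, every algorithm that attains this accuracy on all such problems needs worst-case expected cost of at least the same order.*

### 3.4. Fixed sample numbers

The next theorem gives a guarantee for deterministic sample numbers, as used in [1]. It also shows that randomization cannot be removed from Theorem 3.2.

**Theorem 3.6.** *Let $M_1\ge\dots\ge M_L\ge1$ be fixed, and let $f=f_L$.*

*(i) Assume (A) and $\dim\mathcal U=N<\infty$. For an absolute constant $C$,*
$$
g\le R\sum_{l=1}^L\big(C\log(2NM_l)\big)^{(L-l+1)/2}\,\frac{\|f_l-f_{l-1}\|_{\mathcal H}}{\sqrt{M_l}} .
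$$

*(ii) Let $B\ge2$ be an integer and $K=\log(4B)$. Suppose that $M_l\ge4KM_{l+1}$ for $l<L$ and $M_L\ge4KB^L$. There is a scalar problem with $R=1$, $f_0=0$, $f_1=\dots=f_L$, and $\|f\|_{\mathcal H}=1$ such that*
$$
g^2\ge\frac1{4M_1}\Big(\frac K{64}\Big)^L .
$$

For example, take $B\ge20$ and $M_l=B^{2L+1-l}$.

- If $L$ is fixed and $B\to\infty$, both bounds on $g^2$ have order $(\log M_1)^L/M_1$.
- If $B$ is a sufficiently large constant and $L\to\infty$, then $g^2\ge M_1^{-1+\eta}/4$ for some $\eta>0$.

On the same problems, the digit rule with $n_l=B^{2L+1-l}$ uses fewer samples at every level and has $g^2\le1/n_1$. The constants in (ii) are not optimized, so the separation is asymptotic.

## 4. Examples

We first check the hypotheses for a concrete equation and network. We then apply the same argument to a network whose tangent kernel changes during training.

### 4.1. Schrödinger equation with many parameters

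On $\Omega=[0,1]^d$, $d\le3$, with periodic boundary conditions, consider
$$
\Big(-\Delta+1+\sum_{i=1}^pv_i\zeta_i\Big)u=\chi .
$$
Assume $\|\chi\|_{L^2}\le1$ and $\sum_i\zeta_i(x)^2\le\rho^2<1$. The input $v$ has an arbitrary distribution on the unit sphere of $\mathbb R^p$. Let $f(v)=u\in L^2(\Omega)$, and let $f_l(v)$ be the piecewise linear Galerkin solution on a uniform mesh of size $2^{-l}$. We charge $t_l=2^{dl}$, the number of unknowns.

Take $f_0=0$ and $\Theta=kI$, where $k$ is the NTK of a two-layer ReLU network with biases [17]:
$$
k(v,v')=s\,\kappa(s)+\frac1\pi+\int_0^s\kappa(r)\,dr,\qquad \kappa(s)=\frac12+\frac{\arcsin s}{\pi},\qquad s=\frac{1+\langle v,v'\rangle}2 .
$$

**Theorem 4.1.** *For this problem, $\|f-f_l\|_{\mathcal H}\le C_\rho4^{-l}$. Hence MLFT attains $g\le\varepsilon$ at cost at most $C'_\rho\varepsilon^{-2}$, uniformly in $p$ and $\mathcal D$.*

Using the same bound with a single grid requires cost of order $\varepsilon^{-2-d/2}$.

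### 4.2. A finite-width network outside the kernel regime

Let $F_\theta=\sum_{j=1}^m\theta_j\varphi_j$, where $m\ge2$ and $\|\varphi_j(v)\|\le1$. Parameterize $\theta_j=\theta_{j,+}^2-\theta_{j,-}^2$, and initialize $\theta_{j,\pm}=(2m)^{-1/2}$. This diagonal network is a standard model of feature selection by gradient descent [18]. At each level, run gradient flow in the weights $\theta_{j,\pm}$ on the squared training loss until convergence.

**Theorem 4.2.** *Let $f=F_{\theta^*}$ and $f_l=F_{\theta_l^*}$, with $\theta_0^*=0$. Assume $\sum_{l=0}^L\|\theta^*-\theta_l^*\|_1\le1$. For all admissible sample numbers,*
$$
g^2\le56\log^2(1+m)\sum_{l=0}^Lw_l\|\theta^*-\theta_l^*\|_1 .
$$

The dependence on the width is logarithmic. For the kernel frozen at initialization, Theorem 3.2 gives terms $m\|\theta^*-\theta_l^*\|_2^2$, which are much larger for sparse targets when $m$ is large. We do not know whether the first power of the $\ell^1$ norm can be replaced by its square.

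## 5. Conclusion

With admissible sample numbers, MLFT obeys an exact worst-case error law for any number of levels. The law yields an explicit division of the budget, and the resulting algorithm is minimax optimal up to an absolute constant. Paired solver evaluations, stored data, and separate networks are all unnecessary for the MLMC complexity.

Optimality here is in the worst case over bounded operator-valued kernels, and particular kernels may allow faster rates. Whether a comparable law holds for general deep networks of finite width remains open.

## Supplement: Proofs of theorems

### Proof of Lemma 3.1

The map
$$
z=(P_{S\cup S'}u-P_Su)+P_Sh
$$
belongs to $\mathcal H$ and agrees with $u'$ on $S'$. Hence $\|P_{S'}u'\|_{\mathcal H}\le\|z\|_{\mathcal H}$. The first summand vanishes on $S$, so it is orthogonal to the second. ∎

### Proof of Theorem 3.2

Let $V_k$ be the first $k$ terms of an independent sequence of inputs. For a fixed map $u$, define
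$$
d_k(u)=\mathrm E\|P_{V_{k+1}}u-P_{V_k}u\|_{\mathcal H}^2 .
$$
The increment with index $k$ vanishes on $V_k$, so it is orthogonal to all earlier increments. Therefore
$$
\mathrm E\|P_{V_{M+k}}u-P_{V_M}u\|_{\mathcal H}^2=\sum_{j=0}^{k-1}d_{M+j}(u). \tag{S.1}
$$

Put $u_l=f-\hat f_l$ and $h_l=f-f_l$. By (2.1), $u_l=u_{l-1}-P_{S_l}u_{l-1}+P_{S_l}h_l$. We track the potential
$$
\Phi_l=\sum_{j\ge0}\pi_{l+1}(j)\,\mathrm E\,d_j(u_l),\qquad 0\le l\le L .
$$

Condition on $u_{l-1}$ and $M_l$. Apply Lemma 3.1 with $S=S_l$ and with $k$ further independent inputs as $S'$. Using (S.1) and then removing the conditioning, we get
$$
\sum_{j=0}^{k-1}\mathrm E\,d_j(u_l)\le\sum_{j=0}^{k-1}\mathrm E\,d_{M_l+j}(u_{l-1})+\mathrm E\,c_{M_l}(h_l)^2 .
$$
Multiply by $\pi_{l+1}(k-1)-\pi_{l+1}(k)$, which is nonnegative by admissibility, and sum over $k\ge1$. All terms are nonnegative, so the sums can be exchanged:
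$$
\Phi_l\le\sum_{j\ge0}\pi_{l+1}(j)\,\mathrm E\,d_{M_l+j}(u_{l-1})+\pi_{l+1}(0)\,\mathrm E\,c_{M_l}(h_l)^2 .
$$
The variable $M_l$ is independent of $u_{l-1}$, and its law convolved with $\pi_{l+1}$ is $\pi_l$. The first term is thus $\Phi_{l-1}$. Iterating gives
$$
\Phi_L\le\Phi_0+\sum_{l=1}^L\pi_{l+1}(0)\,\mathrm E\,c_{M_l}(h_l)^2 . \tag{S.2}
$$
Since $\|u(v)\|\le R\|P_{\{v\}}u\|_{\mathcal H}$, we also have
$$
g^2\le R^2\,\mathrm E\,d_0(u_L)=R^2\Phi_L. \tag{S.3}
$$
Both (S.2) and (S.3) hold under (A) or (B).

Under (A), (S.1) gives $\sum_jd_j(h_0)\le\|h_0\|_{\mathcal H}^2$, so $\Phi_0\le w_0\|h_0\|_{\mathcal H}^2$. Moreover, $c_0(h_l)=0$ and $c_k(h_l)\le\|h_l\|_{\mathcal H}$. By (2.2), the $l$-th summand of (S.2) is at most $w_l\|h_l\|_{\mathcal H}^2$. This proves the bound.

For $\Theta\equiv R^2I$, the space $\mathcal H$ consists of constant maps, and $\|h\|_{\mathcal D}=R\|h\|_{\mathcal H}$. The returned network equals $f_l$ for the last $l$ with $M_l>0$, or $f_0$ if there is none. This index equals $l$ with probability $w_l$, which gives equality. ∎

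### Proof of Theorem 3.3

(i) For the digit rule, (S.1) gives $\Phi_0=c_{n_1}(h_0)^2/n_1$. The quantity $c_k$ is nondecreasing in $k$ and vanishes at $k=0$. Since $M_l\le n_l$, the claim follows from (S.2) and (S.3).

(ii) Attach to every input an independent label $\xi$, uniform on $[0,1]$, and use the kernel
$$
\Theta(v,v')+\lambda\mathbf 1\{\xi=\xi'\}I,
$$
which is bounded by $R^2+\lambda$. Almost surely all labels are distinct. The Gram operator is then $\mathbf G+\lambda I$, so arbitrary data can be interpolated. The derivation of (i) involves only such finite interpolants, and applies to the new kernel.

At an input with a fresh label, the interpolant equals the ridge predictor. By induction, (2.1) for the new kernel agrees with ridge fine-tuning at all fresh inputs.

The increment $P_{V_{k+1}}h-P_{V_k}h$ is the minimum-norm interpolant of data $(0,\dots,0,r)$, where $r$ is the ridge residual at the last input. The map $r\mathbf 1\{\xi=\xi_{k+1}\}$ interpolates these data with squared norm at most $\|r\|^2/\lambda$. Thus $d_k(h)\le e_k(h)/\lambda$, and (S.1) finishes the proof. ∎

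### Proof of Theorem 3.4

(i) Replace $b_l^2$ by the value of the minorant at $t_l$. Since $w_l\ge0$, every feasible $n$ satisfies
$$
\mathcal E(n)\ge\tilde{\mathcal E}(n):=b_L^2+\sum_l\tau_ls_l/n_l .
$$
The vector $n^*$ is nonincreasing and minimizes $\tilde{\mathcal E}+\mu^{-2}\mathcal T$ term by term over $n_l\ge1$. It therefore minimizes $\tilde{\mathcal E}$ under the budget. If the minorant is strictly below $b_l^2$ at $t_l$, then $0<l<L$ and $s_l=s_{l+1}$, so $w_l=0$ at $n^*$. Hence $\mathcal E(n^*)=\tilde{\mathcal E}(n^*)$.

(ii) Apply Theorem 3.2. Rounding down to powers of two gives divisibility, does not increase $\mathcal T$, and at most doubles each $a_l/n_l$.

(iii) By scaling, assume $R=1$.

*The kernel.* Let $\mathcal D$ be uniform on $[0,1)$ and $\mathcal U=\ell^2(\mathbb N^2)$. Let $\mathcal H$ consist of the maps whose coordinate $(i,J)$ is constant on each of $J$ equal cells of $[0,1)$. The squared norm is the sum of the squares of all cell values. Then $\|h(v)\|\le\|h\|_{\mathcal H}$.

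*The targets.* For $1\le l\le L$, put $J_l=\lfloor2n_l^*\rfloor$. Split $a_l=a_l'+a_l''$ into nonnegative parts with
$$
\frac{a_l'}{J_l^2}+\frac{a_l''}{(J_l+1)^2}=\frac{a_l}{(2n_l^*)^2}.
$$
Let $\delta_l$ have cell values $\pm\sqrt{a_l'/J_l}$ in coordinate $(l,J_l)$ and $\pm\sqrt{a_l''/(J_l+1)}$ in coordinate $(l,J_l+1)$. Let $\delta_{L+1}$ equal $\pm b_L$ in coordinate $(L+1,1)$. All other coordinates vanish, and all signs are independent and uniform.

Set $f_l=\sum_{k\le l}\delta_k$ and $f=\sum_{k\le L+1}\delta_k$. Then $\|f-f_l\|_{\mathcal H}=b_l$. For later use, $J_k\ge n_k^*$ gives
$$
\|f-f_l\|_{\mathcal D}^2\le b_L^2+\sum_ka_k/J_k\le\mathcal E^*(T). \tag{S.4}
$$

*The error.* Fix an algorithm. Let $n_l-1$ be its expected number of queries at levels $l,\dots,L$, averaged also over the signs. Its average cost is $\mathcal T(n)$, so $n$ is feasible in (3.1).

A query at level $l$ or above reveals at most one sign in each coordinate of $\delta_l$. A query below level $l$ reveals none. Given the queries, their answers, and the internal randomness of the algorithm, all unrevealed signs remain uniform. Each unrevealed cell therefore contributes at least its length times its squared value to the expected error. The sign of $\delta_{L+1}$ is never revealed. The average squared error is thus at least
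$$
b_L^2+\sum_l\left[a_l'\frac{J_l+1-n_l}{J_l^2}+a_l''\frac{J_l+2-n_l}{(J_l+1)^2}\right]\ge b_L^2+\frac14\sum_la_l\frac{2n_l^*-n_l}{(n_l^*)^2}.
$$
First-order optimality of $n^*$ on the convex feasible set gives $\sum_la_l(n_l^*-n_l)/(n_l^*)^2\ge0$. The last expression is therefore at least $\mathcal E^*(T)/4$. Some choice of signs has at least the average error. ∎

### Proof of Corollary 3.5

Put $W=\sum_{l=1}^L2^{(\gamma-\beta)l/2}$. When $2^{-\alpha L}\asymp\varepsilon$, the quantity $\varepsilon^{-2}W^2$ has the stated order.

*Upper bound.* Choose the least $L$ with $2^{-\alpha L}\le\varepsilon/2$. Let $n_l$ be the least element of $\{1,2,4,\dots\}$ that is at least
$$
x_l=2^{\beta+4}\varepsilon^{-2}W2^{-(\beta+\gamma)l/2}.
$$
Apply Theorem 3.2 with reference map $f_L$. Using $w_{l-1}\le1/n_l$ and $\|f_L-f_{l-1}\|_{\mathcal H}^2\le2^{\beta+2}2^{-\beta l}$, we obtain $\mathrm E\|f_L-\hat f_L\|_{\mathcal D}^2\le\varepsilon^2/4$. Hence $g\le\varepsilon$. Since $n_l-1\le2x_l$, the cost is at most $2^{\beta+5}\varepsilon^{-2}W^2$.

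*Lower bound.* For a constant $A\ge3$, choose the largest $L$ with $2^{-\alpha L}\ge A\varepsilon$. Take $b_l^2=2^{-\beta l}$ for $l<L$ and $b_L=0$. By continuity, choose $T$ with $\mathcal E^*(T)=9\varepsilon^2$.

Use the targets of Theorem 3.4(iii), with $f_l=f$ for $l\ge L$. By (S.4), they satisfy all the hypotheses. Queries above level $L$ can be replaced by cheaper queries at level $L$. Thus expected cost at most $T$ forces a worst-case error of at least $3\varepsilon/2$.

By the Cauchy–Schwarz inequality,
$$
9\varepsilon^2(T+t_L)=\Big(\sum_l\frac{a_l}{n_l^*}\Big)\Big(\sum_l\tau_ln_l^*\Big)\ge\Big(\sum_l\sqrt{a_l\tau_l}\Big)^2\ge c_{\beta,\gamma}W^2 .
$$
Also $W^2\ge2^{-\beta L}t_L\ge A^2\varepsilon^2t_L$. Hence $T\ge(c_{\beta,\gamma}/9-A^{-2})\varepsilon^{-2}W^2$. Taking $A$ large proves the claim. ∎

### Proof of Theorem 3.6(i)

On $\mathcal H$, write $Q_l=I-P_{S_l}$. Then
$$
f_L-\hat f_L=\sum_lQ_L\cdots Q_l(f_l-f_{l-1}).
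$$
Put $\Lambda=\log(2NM_1)$. By the triangle inequality and relabeling, it suffices to show that $u_l=Q_l\cdots Q_1u_0$, with $\|u_0\|_{\mathcal H}=1$, satisfies $\mathrm E\|u_L\|_{\mathcal D}^2\le R^2(C\Lambda)^L/M_1$.

*Concentration.* We use the intrinsic matrix Bernstein inequality [19, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le U$ and $\sum_i\mathrm EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+U/3$,
$$
\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Ut/3}\Big).
$$

Let $A_k=\mathrm EP_{V_k}$, so that $\operatorname{tr}A_k\le kN$. Let $1\le k\le M\le M_1$. From a sample $S$ of size $M$, take $r=\lfloor M/k\rfloor$ disjoint blocks of size $k$. Denote their projections by $P^{(i)}$ and the average of these by $\hat A$. Put $\nu=40\Lambda/r\le80\Lambda k/M$. We claim that, with probability at least $1-1/M_1$,
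$$
A_k\preceq2\hat A+\nu I. \tag{S.5}
$$

In finite dimension, apply the inequality to
$$
X_i=(A_k+\nu)^{-1/2}(A_k-P^{(i)})(A_k+\nu)^{-1/2}
$$
with $U=1/\nu$ and $t=r/2$. For $V$, take $(r/\nu)A_k(A_k+\nu)^{-1}$ with one largest eigenvalue raised to $r/\nu$. Then $\operatorname{tr}V/\|V\|\le1+kN/\nu\le2NM_1$. The condition on $t$ holds because $r\nu\ge6$. The failure probability is at most $8NM_1e^{-3r\nu/28}\le1/M_1$, and $\sum_iX_i\preceq(r/2)I$ is exactly (S.5).

This argument uses only $0\preceq P^{(i)}\preceq I$ and the trace bound. It therefore applies to compressions onto increasing finite-dimensional subspaces, and (S.5) follows in general by taking the limit.

*Recursion.* Write $\|u\|_k^2=\langle u,A_ku\rangle_{\mathcal H}$, and define
$$
\Gamma_l=\max_{1\le k\le M_l}\mathrm E\|u_l\|_k^2/k .
$$
Since $\hat A(I-P_S)=0$, (S.5) gives $\Gamma_1\le(80\Lambda+1)/M_1$. Since $P^{(i)}P_S=P^{(i)}$, it also gives, for fixed $u$ with $\|u\|_{\mathcal H}\le1$,
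$$
\mathrm E\|P_Su\|_k^2\le2\|u\|_k^2+\nu\|u\|_M^2+1/M_1 .
$$
Combine this with $\|u-P_Su\|_k^2\le2\|u\|_k^2+2\|P_Su\|_k^2$ and $M_l\le M_{l-1}$ to obtain
$$
\Gamma_l\le(6+160\Lambda)\Gamma_{l-1}+2/M_1 .
$$
Thus $\Gamma_L\le(C\Lambda)^L/M_1$. Finally, $\mathrm E\|u_L\|_{\mathcal D}^2\le R^2\,\mathrm E\|u_L\|_1^2\le R^2\Gamma_L$. ∎

### Proof of Theorem 3.6(ii)

We construct a problem in which the error travels down a tree, one generation per level.

*The problem.* Take a complete $B$-ary tree of depth $L$, with orthonormal vectors $e_x$ indexed by its nodes. The inputs are the nodes. A leaf has feature $\varphi_x=e_x$, and an interior node has feature
$$
\varphi_x=\frac1{\sqrt{B+1}}\Big(e_x-\sum_{y\text{ child of }x}e_y\Big).
$$
Put $M_0=4KM_1$, and give each node of depth $k$ probability $p_k=K/M_k$. These probabilities sum to at most $2KB^L/M_L\le1/2$. Assign the remaining mass to one extra input with its own orthogonal unit feature.

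Let $\Theta(x,y)=\langle\varphi_x,\varphi_y\rangle$. The features form a basis, so $\mathcal H$ is isometric to the Euclidean space they span. Let $f$ correspond to $e_{x_0}$, where $x_0$ is the root. Each level projects the error vector onto the orthogonal complement of the features drawn.

*One step down the tree.* Suppose that before level $l$ there is a node $x=x_{l-1}$ of depth $l-1$ on whose subtree the error vector equals $2^{-(l-1)}e_x$. This holds for $l=1$. Call level $l$ successful if:

- $x$ is drawn exactly once, and its parent, if any, is not drawn;
- one child $y$ of $x$ is not drawn, and all other proper descendants of $x$ are drawn.

On this event, each drawn feature is supported entirely inside or entirely outside the subtree of $x$. The projection therefore acts separately on that subtree. There, the orthogonal complement of the drawn features is the line spanned by $e_x+e_y$. The error on the subtree becomes $2^{-l}(e_x+e_y)$, so the hypothesis holds again with $x_l=y$.

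*Probability of success.* Write $M=M_l$ and $s=p_{l-2}+p_{l-1}+p_l$, with $p_{-1}=0$. We have $K\le Ms\le K+5/16$, $M\ge Ke^K$, and $K\ge\log8$. These imply $Ms^2\le0.35$.

Fix a child $y$. The probability that $x$ is drawn once, while $y$ and the parent of $x$ are not drawn, is
$$
Mp_{l-1}(1-s)^{M-1}\ge Mp_{l-1}e^{-Ms}(1-Ms^2)\ge\frac{Mp_{l-1}}{10B}.
$$
Conditionally on this event, any other node of depth $l+j$ is missed with probability
$$
\Big(1-\frac{p_{l+j}}{1-s}\Big)^{M-1}\le e^{-Mp_{l+j}}\le(4B)^{-4^j},
$$
where we used $s\ge1/M$. The subtree has at most $B^{j+1}$ nodes of that depth. Since $j+1\le4^j$, the probability of missing any of them is at most $\sum_{j\ge0}4^{-4^j}<1/3$.

The success events for different $y$ are disjoint. Given the past, level $l$ is therefore successful with probability at least $Mp_{l-1}/15\ge KM_l/(16M_{l-1})$.

If all levels succeed, the error at the leaf $x_L$ is $2^{-L}$. Consequently
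$$
g^2\ge\frac K{M_L}\,4^{-L}\prod_{l=1}^L\frac{KM_l}{16M_{l-1}}=\frac1{4M_1}\Big(\frac K{64}\Big)^L. \qquad∎
$$

### Proof of Theorem 4.1

As a power series in $s$, the kernel has nonnegative coefficients and a positive constant term. The arcsine series shows that the coefficient of $s^{2j}$ is at least $cj^{-3/2}$ for $j\ge1$. The coefficient of $\langle v,v'\rangle^j$ in $s^{2j}$ is $4^{-j}\binom{2j}j$. Hence
$$
k(v,v')=\sum_{j\ge0}\eta_j\langle v,v'\rangle^j,\qquad\eta_j\ge c(1+j)^{-2}.
$$
By the feature map $(\sqrt{\eta_j}\,v^{\otimes j})_j$, a map $v\mapsto\sum_jT_j[v^{\otimes j}]$ has squared RKHS norm at most $\sum_j\|T_j\|_{\mathrm{HS}}^2/\eta_j$.

Let $G=(-\Delta+1)^{-1}$, let $G_l$ be its Galerkin approximation, and put $G_0=0$. On $L^2(\Omega)$, we have $\|G\|,\|G_l\|\le1$ and the standard finite element estimate $\|G-G_l\|\le C4^{-l}$. The Neumann series represents $f$ by tensors $T_j$ with entries
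$$
(-1)^jG\zeta_{i_1}G\cdots\zeta_{i_j}G\chi .
$$
It represents $f_l$ by the tensors $T_j^l$ obtained on replacing $G$ by $G_l$.

The operator $u\mapsto(\zeta_iu)_i$ from $L^2$ to $(L^2)^p$ has norm at most $\rho$. Replacing the $j+1$ copies of $G$ one at a time gives
$$
\|T_j-T_j^l\|_{\mathrm{HS}}\le C(j+1)\rho^j4^{-l}.
$$
Since $\sum_j(1+j)^4\rho^{2j}<\infty$, the norm bound follows. Here $R^2=2$, so after rescaling Corollary 3.5 applies with $\alpha=2$ and $\beta=4>\gamma=d$. ∎

### Proof of Theorem 4.2

Put $\ell=\log(1+m)>1$ and $b_l=\|\theta^*-\theta_l^*\|_1$. Let $\psi$ satisfy $\partial_j\psi(\theta)=\operatorname{arcsinh}(m\theta_j)$, and let
$$
D(z,\theta)=\psi(z)-\psi(\theta)-\langle\nabla\psi(\theta),z-\theta\rangle .
$$
With $r=\|z-\theta\|_1$, we have
$$
D(z,\theta)\ge\frac{r^2}{2(\min\{\|z\|_1,\|\theta\|_1\}+r+1)},\qquad\text{and}\qquad D(z,\theta)\le2\ell r\ \text{ if }r\le1. \tag{S.6}
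$$
The first bound follows from Taylor's formula and the Cauchy–Schwarz inequality, since $\partial_j^2\psi\ge(|\theta_j|+1/m)^{-1}$. The second follows from $D(z,\theta)\le\langle\nabla\psi(z)-\nabla\psi(\theta),z-\theta\rangle$ and $\operatorname{arcsinh}(m/2)\le\ell$.

*The training step.* We recall the mirror-flow description from [18]. Let $\mathcal J$ be the squared training loss at level $l$. Gradient flow preserves $2\theta_{j,+}\theta_{j,-}=1/m$, which gives $\frac d{dt}\nabla\psi(\theta)=-4\nabla\mathcal J(\theta)$. Thus $\frac d{dt}D(z,\theta)=-8\mathcal J(\theta)$ for every $z$ that fits the data.

By (S.6), the trajectory is bounded. Since $\mathcal J$ is integrable in time, the trajectory has a limit point that fits the data. Taking this point as $z$ shows that the trajectory converges to it. Call the limit $\hat\theta_l$. The vector $\nabla\psi(\hat\theta_l)-\nabla\psi(\hat\theta_{l-1})$ is orthogonal to every $z$ with $F_z=0$ on $S_l$.

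*Comparison with pooled training.* Define
$$
\phi(\theta;S)=\min\{D(z,\theta):F_z=f\text{ on }S\}.
$$
This is nondecreasing in $S$, vanishes for $S=\emptyset$, and is at most $D(\theta^*,\theta)$.

By the orthogonality above, $D(z,\hat\theta_l)-D(z,\hat\theta_{l-1})$ is constant on $\{z:F_z=f\text{ on }S_l\}$. The constant equals $\phi(\hat\theta_l;S_l)-\phi(\hat\theta_{l-1};S_l)$. Therefore
$$
\phi(\hat\theta_l;S')\le\phi(\hat\theta_l;S_l\cup S')=\phi(\hat\theta_{l-1};S_l\cup S')-\phi(\hat\theta_{l-1};S_l)+\phi(\hat\theta_l;S_l).
$$
The choice $z=\hat\theta_l+\theta^*-\theta_l^*$ shows that the last term is at most $2\ell b_l\mathbf 1\{M_l>0\}$.

This inequality replaces Lemma 3.1. Repeat the derivation of (S.2) with
$$
d_k(\theta)=\mathrm E[\phi(\theta;V_{k+1})-\phi(\theta;V_k)]\ge0 .
$$
Since $\sum_kd_k(0)\le D(\theta^*,0)\le2\ell b_0$, we obtain, for a fresh input $v$,
$$
\mathrm E\,\phi(\hat\theta_L;\{v\})\le2\ell\sum_{l=0}^Lw_lb_l . \tag{S.7}
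$$

*From the potential to the error.* Taking $z=\theta^*$ in the constant difference gives $D(\theta^*,\hat\theta_l)\le D(\theta^*,\hat\theta_{l-1})+2\ell b_l$. Hence $D(\theta^*,\hat\theta_L)\le2\ell$. By (S.6), $r_*=\|\theta^*-\hat\theta_L\|_1$ satisfies $r_*^2\le4\ell(r_*+2)$, so $r_*\le4\ell+2$.

Let $e=\|f(v)-F_{\hat\theta_L}(v)\|$, so that $e\le r_*$. Every $z$ with $F_z(v)=f(v)$ has $\|z-\hat\theta_L\|_1\ge e$. Using (S.6), $\|\hat\theta_L\|_1\le1+r_*$, and the monotonicity of $r\mapsto r^2/(c+r)$, we conclude that
$$
e^2\le2(2+2r_*)\,\phi(\hat\theta_L;\{v\})\le28\ell\,\phi(\hat\theta_L;\{v\}).
$$
Taking expectations and applying (S.7) proves the theorem. ∎
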